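# How Long Does Token Selection Resist Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

When only the attention weights of a classifier are trained and the signal-to-noise ratio (SNR) is high, gradient descent first selects the class-relevant token on every training example, including the mislabeled ones. This "not overfitting" behavior is known at an early training step when $n\,\mathrm{SNR}^2\to\infty$. We determine how long it lasts. In the parameter range studied previously, it is metastable. The logarithm of its lifetime is an explicit constant times $n\,\mathrm{SNR}^2\,\mathrm{KL}(\eta\|q)$, where $\eta$ is the label noise rate and $q$ is the error probability predicted by the frozen head. The phase ends in a collapse of attention that also affects unseen data. For stronger signals, we prove a second lifetime law, governed by the most extreme mislabeled examples. For polynomially small $\eta$, resistance becomes permanent when the signal norm passes $\eta d$, where $d$ is the dimension. This is far above the early-time boundary $\sqrt{d/n}$.

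## 1. Introduction

An attention layer with a frozen linear head can reduce its loss only by changing which tokens it reads. Under label noise, it faces two incompatible demands. Clean examples ask for the token that carries the class signal, and mislabeled examples ask for that token to be avoided.

Sakamoto and Sato (2025) analyzed this competition and identified two regimes. If $n\,\mathrm{SNR}^2\to0$, the model fits the flipped labels and can still generalize. If $n\,\mathrm{SNR}^2\to\infty$, there is an early step at which it fits exactly the clean examples. They also pointed out that even a few noisy examples could dominate the gradient at some step, since each example is weighted by its softmax probabilities. Their proof rules this out on the time interval they consider. Two questions remain:

(Q1) *Do the noisy examples eventually take over at high SNR, and if so, when?*

(Q2) *Is there a regime in which an over-parameterized attention layer never overfits?*

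**Contribution.** We answer both questions in the data model of Sakamoto and Sato. Let $M$ be the signal norm. Let $\tau_*$ be the first step at which some training example gives the relevant token less than half of its uniform share of attention. Table 1 summarizes the results.

| Signal strength | Cause of breakdown | Logarithm of the rescaled lifetime |
|---|---|---|
| $\sqrt{d/n}\ll M\ll d/n$ | Accumulated effect of the noisy examples | $\frac{k}{2(k+1)}\,n\,\mathrm{SNR}^2\,\mathrm{KL}(\eta\Vert q)$ |
| $d/n\ll M\ll \eta d$ | The most extreme noisy examples | $(\sqrt a-\sqrt{a-b})\,M\sqrt{(\log n)/2}$ |
| $M\gg\eta d$, with $a<1$ | None | $\infty$ |

*Table 1: Informal summary when the weak tokens have small scale. Here $k$ is the number of weakly relevant tokens, $\eta n=n^a$, and $nM/d=n^b$.*

For fixed small noise rate and weak-token scale, the first row contains the whole high-SNR range of Sakamoto and Sato, with their algorithm and initialization. Their not-overfitting regime is therefore an exponentially long plateau. We also describe how it ends: attention softens on unseen data, and all flipped examples of one class abandon the relevant token together.

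## 2. Related Work

**Token selection in attention.** Tarzanagh et al. (2023a,b) connect gradient descent to max-margin separators of locally optimal tokens and give conditions for global convergence. Vasudeva et al. (2024) prove global rates for nearly orthogonal tokens with equal non-optimal scores. Varre et al. (2026) study the polarization of softmax outputs under gradient flow. These works do not determine the time spent near a selection that is wrong for part of the training set. Exponentially slow softmax dynamics are known for constructed Markov decision processes (Li et al., 2023). Our plateaus arise on random data from uniform attention.

**Benign overfitting.** Jiang et al. (2024), Magen et al. (2024) and Zhang et al. (2025) analyze attention models whose value or output weights are also trained. In the setting of Magen et al., flipped labels are fitted after two steps, even at high SNR. For linear classifiers, $d\approx nM$ is known, up to logarithms, as the scale above which all examples become support vectors (Wang and Thrampoulidis, 2022). Here that scale separates two lifetime laws.

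**Early learning.** Liu et al. (2020) and Liu et al. (2023) explain why clean examples dominate early training and noisy examples take over later. We compute the time of this reversal for token selection and find when it never occurs. Prakash and Martin (2026) report late collapses empirically in other models. The collapse proved here concerns attention weights rather than test accuracy.

## 3. Problem Setting

### 3.1 Notations

All limits are as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. We write
$$\mathrm{KL}(\eta\|q)=\eta\log\frac\eta q+(1-\eta)\log\frac{1-\eta}{1-q}.$$

### 3.2 Data Model

We use the model of Sakamoto and Sato with unit noise variance.

**Definition 3.1.** Fix $T\ge2$, $1\le k\le T-1$ and $\rho\in(0,1)$. Let $\mu_+,\mu_-\in\mathbb R^d$ be orthogonal vectors of norm $M$. Draw a uniform true label $y\in\{\pm1\}$ and independent $\epsilon_t\sim N(0,I_d)$. The rows of $X\in\mathbb R^{T\times d}$ are:

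- the relevant token $x_1=\mu_y+\epsilon_1$;
- the confusing token $x_2=\rho\mu_{-y}+\epsilon_2$;
- the other weakly relevant tokens $x_t=\rho\mu_y+\epsilon_t$, for $3\le t\le k+1$;
- the irrelevant tokens $x_t=\epsilon_t$, for $t>k+1$.

The observed label $Y$ is $-y$ with probability $\eta$ and $y$ otherwise.

Put $\mathcal W=\{2,\dots,k+1\}$ and $\mathrm{SNR}=M/\sqrt d$. The training set consists of $n$ independent examples. Those with **true** label $y$ form $I_y$, which splits into clean examples $\mathcal C_y$ and noisy examples $\mathcal N_y$.

### 3.3 Attention Model

With $\mathbb S$ denoting softmax, the predictor is
$$f(X)=\nu^\top X^\top\mathbb S(Xv),\qquad v=W^\top p.$$
Let $s_{it}$ be the attention probability of token $t$ in example $i$.

The head $\nu$ is deterministic and frozen. It satisfies $\|\nu\|=O(1/M)$ and $y\langle\nu,\mu_y\rangle=\gamma_y$ for fixed constants $\gamma_\pm>0$. On a noiseless relevant token, it gives the wrong label probability
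$$q_y=\frac1{1+e^{\gamma_y}}.$$

### 3.4 Gradient-descent Training

We run gradient descent with step size $\alpha$ on
$$\widehat{\mathcal L}=\frac1n\sum_i\ell(Y_if(X_i)),\qquad \ell(z)=\log(1+e^{-z}).$$
We consider two schemes.

- **Joint training.** Both $W\in\mathbb R^{d\times d}$ and $p\in\mathbb R^d$ are trained, from independent $N(0,\sigma_w^2)$ and $N(0,\sigma_p^2)$ entries. Put $A=(\sigma_w^2+\sigma_p^2)d$.
- **Single-factor training.** Either $p$ is trained from zero with $W$ fixed and orthogonal, or $W$ is trained from zero with $p$ a fixed unit vector. Both are gradient descent on $v$ from zero. Put $A=1$.

The rescaled time of step $\tau$ is $h\tau$, where $h=\alpha Ad/n$.

### 3.5 Assumption on Parameters

The quantities $d,M,\eta,\alpha,A$ may depend on $n$. We assume:

- **(A1)** $d\ge n^2\log^4n$.
- **(A2)** $n\,\mathrm{SNR}^2\to\infty$.
- **(A3)** $\alpha AM^2=hn\,\mathrm{SNR}^2\to0$.
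- **(A4)** $\eta n\to\infty$ and $\eta\to\bar\eta<\min\{q_+,q_-\}$.
- **(A5)** For joint training, with $s=\max\{1,\mathrm{SNR}\}$, we have $sn/\sqrt d=o(A)$ and $As\sqrt{\log n}\to0$.

**Remark 3.2 (Relation to earlier assumptions).** At failure probability $1/n$, Sakamoto and Sato assume
$$d\gtrsim nM^{4/3}\log^3n,\quad M\gtrsim d^{3/8}\log n,\quad \alpha\lesssim \frac1{sd},\quad A\asymp\frac1{s\log^2n}.$$
The first two conditions give $\sqrt d\gtrsim n\log^{13/3}n$, $nM^2/d^{3/2}\lesssim n^{-1/2}$ and $nM/d\lesssim\log^{-3}n$. Hence (A1), (A3), (A5) and the condition of case 1 below all hold. Condition (A2) defines their not-overfitting regime, and (A4) holds for every small constant $\eta$.

## 4. Main Results

**Definition 4.1.** The *lifetime* of relevant-token selection is
$$\tau_*=\min\{\tau:\ s_{i1}(\tau)<1/(2T)\text{ for some }i\}.$$

For small $\rho$, at every step before $\tau_*$ the model fits all clean labels and no flipped label.

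**Theorem 4.2 (Lifetime).** For every $\varepsilon>0$ there is $\rho_0>0$ such that the following hold with high probability for each fixed $\rho\in(0,\rho_0]$.

1. *(Divergence law.)* Suppose $M=o\big(d/(n\sqrt{\log n})\big)$. For either training scheme,
$$\left|\frac{\log(h\tau_*)}{\lambda^*}-1\right|\le\varepsilon,\qquad
\lambda^*=\frac{k}{2(k+1)}\,n\,\mathrm{SNR}^2\,\min_y\mathrm{KL}(\bar\eta\|q_y).$$

For the other two cases, use single-factor training, and suppose $\eta n=n^{a+o(1)}$ and $nM/d=n^{b+o(1)}$.

2. *(Extreme-value law.)* If $0\le b<a$, then
$$\log(h\tau_*)=(1-\rho)\left(\sqrt a-\sqrt{a-b}+o(1)\right)M\sqrt{\frac{\log n}2}.$$

3. *(Never overfitting.)* If $b>a$ and $a<1$, then $\tau_*=\infty$. Moreover, $s_{i1}(\tau)\to1$ as $\tau\to\infty$ for every training example.

Since $M/(\eta d)=n^{b-a+o(1)}$, the boundary between cases 2 and 3 is $M\approx\eta d$. Case 3 is not caused by limited capacity. The training tokens are linearly independent, so some $v$ fits every label.

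The next theorem describes the end of the plateau. Let $\bar s_y(\tau)$ be the expected attention on the relevant token of a fresh example of class $y$.

**Theorem 4.3 (Collapse and memorization).** In case 1, suppose $\bar\eta>0$ and $\rho$ is a sufficiently small constant. For either training scheme, the following hold with high probability.

1. At all but a vanishing fraction of the steps before $\tau_*$, we have $\min_y\bar s_y\ge1-e^{-\lambda^*/3}$.
2. At step $\tau_*$, some class $y$ has $\bar s_y\le1-c$, with $c>0$ independent of $n$. Every $j\in\mathcal N_y$ then has $s_{j1}\le1/(2T)+o(1)$.
3. If $\gamma_+\ne\gamma_-$, this is the class with the larger $\gamma_y$. Within $O_\rho(1/h)$ further steps, the model simultaneously fits every label in $I_y$, while its clean test error is $o(1)$.

Thus an exponentially long wait is followed by memorization in bounded rescaled time. The class about which the head is more confident collapses first.

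With two tokens, we can also track the first step $\tau_{\rm fit}$ at which a flipped label is fitted, for every admissible head and in all three cases.

**Corollary 4.4.** Let $T=2$ and let $\rho$ be a sufficiently small constant. With high probability, $\log(h\tau_{\rm fit})=\Theta_\rho(n\,\mathrm{SNR}^2)$ in case 1, the formula of case 2 holds for $\tau_{\rm fit}$, and $\tau_{\rm fit}=\infty$ in case 3.

### 4.1 Key Techniques

This subsection is informal. The proofs are in the appendix.

**A common clock.** Take $T=2$ and neglect $\rho$. The attention gap of example $i$ is approximately $\lambda+2R_i$, where $R_i$ measures its memorization. The shared signal term is $\lambda=\mathrm{SNR}^2\sum_iR_i$, with the sum taken over its class. Once attention saturates,
$$\dot R_i\propto m_i\,e^{-\lambda}e^{-2R_i},$$
where $m_i=q$ for clean examples and $m_i=-(1-q)$ for noisy ones.

In the clock $u\propto\int e^{-\lambda}$, the examples decouple and $e^{2R_i}=1+m_iu$. Therefore
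$$\lambda=\frac{n\,\mathrm{SNR}^2}4\Big[(1-\eta)\log(1+qu)+\eta\log(1-(1-q)u)\Big].$$
The bracket rises to $\mathrm{KL}(\eta\|q)$ and then falls. Real time is proportional to $\int e^\lambda\,du$, so it is dominated by the maximum. The bracket is the growth rate in the betting problem of Kelly (1956).

**Extreme examples.** For stronger signals, the noise inside the signal plane matters. It perturbs the gaps by Gaussians with standard deviation $\xi\sqrt{2\log n}$, where $\xi$ grows during training. The total clean weight is of order $n^{1+\xi^2}$, and the largest noisy weight is of order $n^{2\xi\sqrt a}$. This is a random energy model calculation (Derrida, 1981).

The total memorization is $n^{1-b+o(1)}$. An extreme example therefore accumulates a constant amount when $2\xi\sqrt a-\xi^2=b$. The first root is $\sqrt a-\sqrt{a-b}$, and there is no root when $b>a$.

The signal–noise decomposition follows Cao et al. (2022), and the use of attention gaps follows Sakamoto and Sato. Comparisons of exponentiated coordinates also appear in Chatterji and Long (2021) and Varre et al. (2026).

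## 5. Conclusion

The condition $n\,\mathrm{SNR}^2\gg1$ gives token selection an exponentially long resistance to label noise. We computed its exponent in two regimes and located the transition to permanent resistance.

Some cases remain open. The constant in case 1 is exact only as $\rho\to0$ after $n\to\infty$. Cases 2 and 3 concern single-factor training and exclude both $b=a$ and $a=1<b$. For $T>2$, we prove that losing the relevant token leads to fitted labels only under the conditions of Theorem 4.3(3).

# Appendix

## A. Preliminaries

### A.1 Notation

Constants $c,C$ and those in $O(\cdot)$ may depend on $T,\gamma_\pm,\bar\eta$. They do not depend on $n$ or $\rho$ unless a subscript says so. Terms $o(1)$ vanish as $n\to\infty$ with all constants, including $\rho$, fixed. They are uniform over the examples and steps under consideration.

Put $\kappa=\mathrm{SNR}^2$, $G=\sqrt{2\log n}$ and $\zeta=\sqrt{(\log n)/d}$. Write $\Delta z=z(\tau+1)-z(\tau)$. Unless stated otherwise, $t$ ranges over $2,\dots,T$, and $y$ is the true class of example $i$. Define
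$$\lambda_y=\langle v,\mu_y\rangle,\qquad \Sigma=\lambda_++\lambda_-,\qquad \Lambda_{it}=\langle v,x_{i1}-x_{it}\rangle.$$
The noiseless part of the gap $\Lambda_{it}$ is
$$L_{y,t}=\begin{cases}\lambda_y-\rho\lambda_{-y},&t=2,\\(1-\rho)\lambda_y,&t\in\mathcal W\setminus\{2\},\\ \lambda_y,&t\notin\mathcal W.\end{cases}$$
Let $L_y=\min_tL_{y,t}$.

For $t\ge1$, let $\gamma_{it}=y\langle\nu,x_{it}\rangle$, and put $f_i=yf(X_i)$. Let $\varsigma_i$ be $1$ for clean examples and $-1$ for noisy ones. Differentiating the softmax gives
$$-\alpha A\nabla_v\widehat{\mathcal L}=\frac1d\sum_{i,t}\Delta r_{it}\,(x_{i1}-x_{it}),\qquad \Delta r_{it}=\varsigma_ih\,\phi_{it}e^{-\Lambda_{it}},\tag{1}$$
where $\phi_{it}=|\ell'(\varsigma_if_i)|\,s_{i1}(f_i-\gamma_{it})$. Together with $r_{it}(0)=0$, this defines $r$. Set
$$R_i=\sum_tr_{it},\qquad S_y=\sum_{i\in I_y}R_i,\qquad F_y=\sum_{i\in I_y}\sum_t|\Delta r_{it}|,\qquad F=F_++F_-.$$
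We call the contributions of $\mathcal C_y$ and $\mathcal N_y$ to $F_y$ the *clean force* and the *noisy force*. Let $V_i$ be the total variation of $(r_{it})_t$ so far.

Finally, let $\Pi$ project onto $\mathrm{span}(\mu_+,\mu_-)$, identified with $\mathbb R^2$. Put
$$\beta=\sqrt2\,\Pi v,\qquad g_{it}=\Pi(\epsilon_{it}-\epsilon_{i1})/\sqrt2\sim N(0,I_2).$$

### A.2 High-probability Events

We condition on the following events.

- **(E1)** $|\mathcal C_y|\sim(1-\eta)n/2$ and $|\mathcal N_y|\sim\eta n/2$.
- **(E2)** The family $\mathcal E$ of the vectors $\mu_\pm/M$ and $\epsilon_{it}/\sqrt d$, $t\ge1$, satisfies $\langle e,e'\rangle=\mathbf 1_{e=e'}+O(\zeta)$. Every score $\gamma_{it}$ is within $o(1)$ of its noiseless value.
- **(E3)** For joint training, put $H=\|p\|^2I+W^\top W$. Initially $\|W\|^2,\|p\|^2=O(A)$. For $e,e'\in\mathcal E$, also $\langle v,e\rangle=O(A\zeta)$ and $e^\top He'=A(\mathbf 1_{e=e'}+O(\zeta))$.
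- **(E4)** In cases 2 and 3, $|g_{it}|\le(1+o(1))G$ for all $i$, and $|g_{jt}|\le(\sqrt a+o(1))G$ for noisy $j$. Uniformly over half-planes $U$ and $J\in\{\mathcal C_\pm,\mathcal N_\pm\}$,
$$\#\{i\in J:g_{it}\in U\}=(1+o(1))|J|\Pr[g\in U]+O(\log^2n),\qquad g\sim N(0,I_2).$$

All but the last statement follow from standard binomial, Gaussian, chi-square and Gaussian matrix tail bounds.

For the last, we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For $m$ independent points with law $P$ and empirical measure $P_m$, with probability at least $1-2/n$, every half-plane satisfies
$$|P_m(U)-P(U)|\le2\sqrt{\max\{P_m(U),P(U)\}\,\frac{3\log(2m+1)+\log(4n)}m}.$$
The claim follows by the AM–GM inequality.

### A.3 Preliminary Lemmas

For small $\rho$, the definition of $\phi_{it}$ and (E2) give four facts.

- **(F1)** Always $|\phi_{it}|\le C$ and $|\Delta r_{it}|\le Ch=o(1)$.
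- **(F2)** If $s_{i1}\ge1/(2T)$, then $\phi_{it}\ge c$, $f_i>0$ and $\Lambda_{it}\ge-C$. Hence, up to $\tau_*$, clean coordinates increase and noisy coordinates decrease. In particular, $V_i=|R_i|$ and $F=\Delta\|r\|_1$.
- **(F3)** Before $\tau_*$, suppose $i\in\mathcal C_y$ and $j\in\mathcal N_y$ have attention vectors within $o(1)$ of each other. Then $\phi_{jt}\le(e^{\gamma_y}+o(1))\phi_{it}$.
- **(F4)** If $s_{i1}\ge1-\rho$, then $\varsigma_i\phi_{it}=m_i\gamma_y(1+O(\rho))$. Here $m_i=q_y$ for clean examples and $m_i=-(1-q_y)$ for noisy ones.

**Lemma A.1 (Reduced dynamics).** For single-factor training, at every step,
$$\Lambda_{it}=L_{y,t}-\langle\beta,g_{it}\rangle+R_i+r_{it}+O(\zeta\|r\|_1),\tag{2}$$
$$\Delta\lambda_y=\kappa\Big[\Delta S_y-\rho\sum_{i\in I_y}\sum_{t=3}^{k+1}\Delta r_{it}-\rho\sum_{i\in I_{-y}}\Delta r_{i2}+o(F)\Big].\tag{3}$$
In case 1, fix any constant $K\ge1$. For either scheme, as long as $\sum_iV_i\le Kn$, equation (3) holds, $\|v\|=o(1)$, and
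$$\Lambda_{it}=L_{y,t}+R_i+r_{it}+o(1+V_i).\tag{4}$$
In all cases $\lambda_y(0)=o(1)$.

*Proof.* For single-factor training, $v=d^{-1}\sum r_{it}(x_{i1}-x_{it})$. Splitting it into $\Pi v$ and its complement and using (E2) gives (2) and (3). In case 1,
$$G|\beta|\le CKGnM/d=o(1),\qquad \zeta Kn=o(1),\qquad \|v\|\le CKn(M+\sqrt d)/d=o(1).$$
This gives the remaining claims for that scheme.

For joint training, put $w=-\alpha\nabla_v\widehat{\mathcal L}$. Then $\Delta W=pw^\top$ and $\Delta p=Ww$, so
$$\Delta v=Hw+\langle v,w\rangle w,\qquad \Delta H=(\Delta\|p\|^2)I+vw^\top+wv^\top+\|p\|^2ww^\top.$$
By (1), $w=\sum_{e\in\mathcal E}\omega_ee$ with $\|\omega\|_1\le C(M+\sqrt d)F/(Ad)$. The sum of $\|\omega\|_1$ over the steps is therefore at most
$$E=CKn(M+\sqrt d)/(Ad).$$
By (A5), $\zeta\le E=o(1)$.

Each step multiplies $\|W\|+\|p\|$ by at most $1+\|w\|$, so both norms stay $O(\sqrt A)$. Consequently $\|v\|=O(A)=o(1)$, the value of $\|p\|^2$ moves by $o(A)$, and $\langle v,e\rangle=O(AE)$ for every $e$.

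Let $\bar\omega_e=\zeta+\sum|\omega_e|$ and $\bar v_e=\max|\langle v,e\rangle|$, both taken through the current step. By (E2), $\sum|\langle w,e\rangle|\le C\bar\omega_e$. Summing $\Delta H$ gives
$$e^\top He'=(1+o(1))A\mathbf 1_{e=e'}+O(A\zeta+E\bar v_e+AE\bar\omega_e).$$
Inserting this into $\Delta v$ and summing yields $\bar v_e\le CA\bar\omega_e+CE^2\bar v_e$. Hence $\bar v_e=O(A\bar\omega_e)$, and
$$\Delta\langle v,e\rangle=(1+o(1))A\omega_e+O\big(A(\zeta+E\bar\omega_e)\|\omega\|_1\big).$$

Take $e=\epsilon_{it}/\sqrt d$. The sum $A\sqrt d\sum\omega_e$ equals $R_i$ if $t=1$ and $-r_{it}$ otherwise. Also $A\sqrt d\,\zeta=o(1)$ and $A\sqrt d\,\bar\omega_e\le V_i+o(1)$. Summing the last display proves (4).

Take $e=\mu_y/M$. Then $MA\omega_e$ is the main term of (3). Moreover,
$$\zeta+E\bar\omega_e=o(\min\{1,\sqrt\kappa\}),\qquad MA\|\omega\|_1\le C(\kappa+\sqrt\kappa)F,$$
so the error is $o(\kappa F)$. Finally, $\lambda_y(0)=O(MA\zeta)=o(1)$. ∎

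By (3) and (A3), one step changes $\lambda_y$ by $o(1)$. Summing (3), with $V=\sum_iV_i$, gives
$$\begin{aligned}\lambda_y&=\kappa S_y+O(\rho\kappa V)+o(1),\\ \Sigma&=\kappa\sum_{i,t}(1-\rho\mathbf 1_{t\in\mathcal W})r_{it}+o(1+\kappa V).\end{aligned}\tag{5}$$
Since $L_{+,2}+L_{-,2}=(1-\rho)\Sigma$, the signs in (F2) yield the implication
$$L_{+,2},\,L_{-,2}\ge-C\quad\Longrightarrow\quad\|r\|_1\le C\sum_{i\text{ clean}}R_i+Cn.\tag{6}$$

The next lemma shows that the two class signals grow together while the clean forces dominate.

**Lemma A.2 (Balance of the classes).** Fix $c_0,B>0$, and let $0\le\varepsilon_n\to0$. Suppose that at all steps before $\tau\le\tau_*$, equation (3) holds and, for both classes,
$$\Delta S_y\ge c_0F_y,\qquad|\Lambda_{it}-L_{y,t}|\le B+\varepsilon_n\Sigma.$$
If $\rho$ is small in terms of $c_0$ and $B$, then $\Sigma$ increases, and at step $\tau$:

- (a) $\Sigma-\Sigma(0)\asymp\kappa\|r\|_1$;
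- (b) $|\lambda_+-\lambda_-|\le K+2\varepsilon_n\Sigma$;
- (c) $L_\pm\ge\Sigma/K-o(1)$;
- (d) $\big(\frac{1-\rho}2-3\varepsilon_n\big)\Sigma\le\log(2+Kn\kappa h\tau)$.

The constants, including $K$, may depend on $c_0$ and $B$.

*Proof.* Equation (3) gives $|\Delta\lambda_y-\kappa\Delta S_y|\le2\rho\kappa F$. Thus $\Delta\Sigma\asymp\kappa F$, which proves (a). By (1) and (F2),
$$\left|\log\frac{F_y}{nh}+L_y\right|\le B+C+\varepsilon_n\Sigma.\tag{7}$$

By symmetry, consider a step with $D=\lambda_+-\lambda_-\ge0$. Since $\lambda_+\ge-o(1)$,
$$L_-=\lambda_--\rho\lambda_++o(1),\qquad D-o(1)\le L_+-L_-\le2D+o(1).$$
Also $\Delta D\le\kappa(2F_+-c_0F_-/2)$. By (7), this is negative once $D-2\varepsilon_n\Sigma$ exceeds a constant. This proves (b), with some constant $K_0$.

While $\Sigma\le8K_0$, equation (7) gives $F_+\asymp F_-$. For small $\rho$, both increments $\Delta\lambda_y$ are then at least a constant multiple of $\Delta\Sigma$. Once $\Sigma\ge8K_0$, part (b) gives $\lambda_\pm\ge\Sigma/4$. Part (c) follows for small $\rho$.

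Finally, $L_\pm\ge\frac{1-\rho}2\Sigma-|D|-o(1)$. With $\theta=\frac{1-\rho}2-3\varepsilon_n$, part (b) and (7) give $\Delta e^{\theta\Sigma}\le Kn\kappa h$. Summing proves (d). ∎

## B. Proof of Theorem 4.2, Case 1

Let $\chi=1+1/k$. Define a clock for each class by
$$u_y(0)=0,\qquad\Delta u_y=h\chi\gamma_y\sum_te^{-L_{y,t}}.$$

### B.1 A Priori Bounds

**Lemma B.1.** Up to step $\tau_*$,
$$u_y\le C,\qquad R_i\le C\ \text{ for clean }i,\qquad L_y\ge-C,\qquad\|r\|_1\le Cn.$$
Consequently, $h\tau_*\le e^{Cn\kappa}$.

*Proof.* While $\|r\|_1\le Kn$, equations (1) and (4) give, for $i\in\mathcal C_y$ and $j\in\mathcal N_y$,
$$\Delta e^{R_i/2}\le C\Delta u_y,\qquad\Delta e^{R_j/2}\le-c\Delta u_y.\tag{8}$$
Since $e^{R_j/2}$ starts at one and stays positive, $u_y\le C$. The first inequality then gives $R_i\le C$.

Next, $L_{y,t}\ge\Lambda_{jt}-1\ge-C$, so (6) gives $\|r\|_1\le Cn$. These constants do not depend on $K$. One step adds $o(n)$ to $\|r\|_1$, so taking $K$ large closes the induction.

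By (5), $|\lambda_y|\le Cn\kappa$. Thus $\Delta u_y\ge he^{-Cn\kappa}$, which bounds $\tau_*$. ∎

### B.2 Analysis of the Plateau

Define
$$\psi_y(u)=(1-\bar\eta)\log(1+q_yu)+\bar\eta\log(1-(1-q_y)u),$$
$$Q_y(u)=\frac{\bar\eta(1-q_y)(1+q_yu)}{(1-\bar\eta)q_y(1-(1-q_y)u)},\qquad u_y^*=\frac{q_y-\bar\eta}{q_y(1-q_y)}.$$
Terms with coefficient $\bar\eta=0$ are read as zero.

On $[0,u_y^*)$, the function $Q_y$ is nondecreasing and less than one, and $0<\psi_y'\le1$. At the endpoint,
$$1+q_yu_y^*=\frac{1-\bar\eta}{1-q_y},\qquad1-(1-q_y)u_y^*=\frac{\bar\eta}{q_y}.$$
Hence $\psi_y(u_y^*)=\mathrm{KL}(\bar\eta\|q_y)$.

Fix a small $\delta>0$, and then take $\rho$ small in terms of $\delta$. Let $\tau_1$ be the first step at which $u_y\ge u_y^*-\delta$ for some $y$.

**Lemma B.2.** We have $\tau_1<\tau_*$. Before $\tau_1$, the hypotheses of Lemma A.2 hold with $\varepsilon_n=0$ and constants depending on $\delta$. Up to $\tau_1$,
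$$e^{\chi R_i}=1+m_iu_y+O_\delta(\rho),\qquad r_{it}=\begin{cases}R_i/k+O_\delta(\rho),&t\in\mathcal W,\\o(1),&t\notin\mathcal W.\end{cases}\tag{9}$$

*Proof.* Choose $B_\delta$ with $|\log(1+m_iu)|\le B_\delta-1$ for $0\le u\le u_y^*-\delta/2$. Put
$$c_0=\tfrac14\big(1-\max_yQ_y(u_y^*-\delta)\big).$$
Assume inductively that all earlier steps precede $\tau_*$ and satisfy $|R_i|\le B_\delta$ and $\Delta S_y\ge c_0F_y$. By (4), Lemma A.2 applies. We also have $|\Delta R_i|\asymp_\delta\Delta u_y$.

*Steps with $\Sigma\le\sqrt{n\kappa}$.* Lemma A.2(a) gives $\|r\|_1=o(n)$. Hence $u_y=o(1)$ and every $R_i=o(1)$, so (9) holds. All gaps equal $L_{y,t}+o(1)\ge-o(1)$, so the current step precedes $\tau_*$. By (F3), the ratio of noisy to clean force is at most
$$\frac{\bar\eta e^{\gamma_y}}{1-\bar\eta}+o(1)=Q_y(0)+o(1).$$
This gives $\Delta S_y\ge c_0F_y$.

*Later steps.* Now $L_\pm\to\infty$, $\lambda_\pm\to\infty$ and $|\lambda_+-\lambda_-|=O_\delta(1)$. Thus every $s_{i1}=1-o(1)$. Irrelevant tokens contribute a share $o(1)$ of $\Delta u_y$, so their coordinates remain $o(1)$. Each $t\in\mathcal W$ contributes a share $1/k+O_\delta(\rho)$. By (F4),
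$$\Delta r_{it}=(1+O_\delta(\rho))\frac{m_i}{k\chi}e^{-R_i-r_{it}}\Delta u_y,\qquad t\in\mathcal W.$$

Multiply by $e^{r_{it}}$ and sum over the steps. The main term does not depend on $t$, so the coordinates $r_{it}$, $t\in\mathcal W$, agree up to $O_\delta(\rho)$. Summing the display over $t$ then gives
$$\Delta e^{\chi R_i}=(1+O_\delta(\rho))\,m_i\Delta u_y.$$
This proves (9), and therefore $|R_i|\le B_\delta$. The ratio of noisy to clean force is $Q_y(u_y)+O_\delta(\rho)$, so again $\Delta S_y\ge c_0F_y$.

The induction is complete. Since $\tau_*$ is finite, $\tau_1$ is finite and smaller. ∎

By (5) and (9), both classes satisfy
$$\lambda_y(\tau_1)=\frac{n\kappa}{2\chi}\big(\psi_y(u_y)+O_\delta(\rho)\big).$$
The two values differ by $O_\delta(1)$. Each $\psi_y(u_y)$ is at most its maximum, and one is within $\delta$ of it. Hence
$$\lambda_\pm(\tau_1)=(1+O(\delta))\lambda^*,\qquad\kappa S_\pm(\tau_1)=(1+O(\delta))\lambda^*.\tag{10}$$
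Lemma A.2(d) now gives the lower bound $\log(h\tau_*)\ge(1-C\delta)\lambda^*$.

### B.3 Upper Bound

Let $y$ be a class whose clock defines $\tau_1$, and write $q=q_y$. We claim that
$$S_y(\tau)\le S_y(\tau_1)+C\delta^{1/4}n\qquad\text{for all }\tau\le\tau_*.\tag{11}$$
Before $\tau_1$, this holds because $S_y$ increases.

*Suppose $\bar\eta=0$.* By (9), every $j\in\mathcal N_y$ has $e^{R_j/2}\le C\delta^{1/4}$ at $\tau_1$. By (8), the clock can gain only $C\delta^{1/4}$ more, and so can each clean $R_i$. Noisy coordinates decrease, so (11) follows.

*Suppose $\bar\eta>0$.* Let $\tau_2$ be the first step with $u_y\ge u_y^*+\sqrt\delta$. Between $\tau_1$ and $\min\{\tau_2,\tau_*\}$, the sum $S_y$ gains at most $C\sqrt\delta\,n$.

Clean examples satisfy $\Delta R_i\ge c\Delta u_y$, because $R_i\le C$. By (9) and monotonicity, from $\tau_2$ onward and for $t\in\mathcal W$,
$$\max_{i\in\mathcal C_y}e^{-R_i-r_{it}}\le\frac{1-q}{1-\bar\eta}-c\sqrt\delta,\qquad\min_{j\in\mathcal N_y}e^{-R_j-r_{jt}}\ge\frac q{\bar\eta}-C\delta.\tag{12}$$

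Consider such a step with $\lambda_y\ge\lambda^*/2$. Then $L_y\ge\lambda^*/4$. Also $\lambda_{-y}\ge\rho\lambda_y-C\to\infty$, so irrelevant tokens contribute a share $o(1)$ of the clean force.

At most $C\delta n$ noisy examples have $|R_j|>1/\delta$. We discard their negative contributions to $\Delta S_y$. All other examples of the class have $s_{i1}=1-o(1)$. By (4), (F4) and (12),
$$\Delta S_y\le\frac{nh\gamma_y}2\big(-c\sqrt\delta+C\delta+C\rho\big)\sum_{t\in\mathcal W}e^{-L_{y,t}}<0.$$
At a step with $\lambda_y<\lambda^*/2$, equations (5) and (10) show that $S_y$ is still below $S_y(\tau_1)$ after the update. This proves (11).

It follows that $L_{y,2}\le(1+C\delta^{1/4})\lambda^*$ up to $\tau_*$. Since $u_y\le C$,
$$\log(h\tau_*)\le(1+C\delta^{1/4})\lambda^*.\tag{13}$$
Choosing $\delta$ small in terms of $\varepsilon$ completes case 1. ∎

## C. Proof of Theorem 4.2, Cases 2 and 3

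### C.1 Gaussian Sums

Write $\xi=|\beta|/G$, and let $Z\sim N(0,1)$. Integrating (E4) over level sets gives, uniformly in $\beta$ and $z\ge0$,
$$\sum_{i\in J}\min\{e^{\langle\beta,g_{it}\rangle},n^{2\xi z}\}=(1+o(1))|J|\,\mathbb Ee^{|\beta|\min\{Z,zG\}}+O(n^{2\xi z}\log^2n).\tag{14}$$
Gaussian tilting gives three estimates for the expectation:

- It is always at most $n^{\xi^2}$.
- It is $(1-o(1))n^{\xi^2}$ if $z-\xi$ is at least a positive constant.
- It is at most $n^{2\xi z-z^2}$ if $\xi\ge z$.

The truncation has no effect for $J=\mathcal N_y$ with $z=\sqrt a+o(1)$, or for $J=\mathcal C_y$ with $z=1+o(1)$.

In case 2, put $\xi_*=\sqrt a-\sqrt{a-b}$. Then $2\xi_*\sqrt a-\xi_*^2=b$ and $\xi_*^2\le b$.

### C.2 Upper Bound in Case 2

Fix $\delta>0$ with $\xi_*+2\delta<\sqrt a$. Constants in this subsection may depend on $a,b,\delta$. Choose $z<\sqrt a$ such that
$$2\xi z-\xi^2\ge b+c\qquad\text{for }\xi\in[\xi_*+\delta,\xi_*+2\delta].$$

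Apply (E4) at a level between $zG$ and $\sqrt a\,G$, along a finite net of directions. For each $y$ and $t$, this gives a set $J\subset\mathcal N_y$ of bounded size with
$$\max_{j\in J}\langle\beta,g_{jt}\rangle\ge zG|\beta|\qquad\text{for every }\beta.$$

Consider the steps before $\tau_*$, for as long as $\xi\le\xi_*+2\delta$ and $\|r\|_1\le n\log^{5/4}n$. The error in (2) is then $o(1)$. Each noisy example satisfies
$$\Delta e^{R_j}\le-ch\,e^{-L_{y,t}+\langle\beta,g_{jt}\rangle}.$$
Summing over these steps and over $j\in J$ gives
$$\sum_\tau h\,e^{-L_{y,t}}\,n^{2\xi z}\le C.\tag{15}$$
We show that neither provisional bound can fail before $\tau_*$.

*The bound on $r$.* Clean examples satisfy $\Delta e^{R_i}\le n^Ch\sum_te^{-L_{y,t}}$. By (15), $R_i\le C\log n$. Applying (2) to a maximizing $j\in J$ gives $L_{y,t}\ge-C$. Thus (6) yields $\|r\|_1\le Cn\log n$.

*The bound on $\xi$.* We have
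$$\Delta|\beta|^2=\frac4d\sum_{i,t}\Delta r_{it}\big(L_{y,t}-\langle\beta,g_{it}\rangle\big)+|\Delta\beta|^2.$$
The factor in parentheses is at most $CMG$. For noisy examples, (2) shows that it is at least $-C$. Also $|\Delta\beta|^2\le C(MF/d)^2=o(F/d)$ by (A3). Therefore
$$\Delta|\beta|^2\le\frac{CMG}d\sum_{i\text{ clean}}\Delta R_i+\frac{CF}d.$$

By (14), $\sum_{i\in\mathcal C_y}e^{\langle\beta,g_{it}\rangle}\le n^{1+\xi^2+o(1)}$. Sum the last display over any set of steps with $\xi\in[\xi_*+\delta,\xi_*+2\delta]$. By (15), the result is at most
$$n^{b-1+o(1)}\,n^{1-b-c}+\frac{Cn\log n}d=o(1).$$
One step changes $\beta$ by $O(\alpha M)=o(1)$, so $\xi$ cannot cross this interval.

Hence, at every step before $\tau_*$,
$$\min_yL_{y,2}\le\frac{1-\rho}2\Sigma\le\frac{1-\rho}2M|\beta|\le\frac{1-\rho}2MG(\xi_*+2\delta).$$
Adding (15) over the two classes gives
$$\log(h\tau_*)\le\frac{1-\rho}2MG(\xi_*+2\delta)+C.$$

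### C.3 Lower Bound in Case 2 and Proof of Case 3

The lower bound is trivial for $b=0$, since an attention probability needs at least $c/(hn\kappa)$ steps to change by a constant and $\log(n\kappa)=o(M)$. So assume $b>0$. Then $\kappa\to\infty$ by (A1).

Put $c_0=(1-\max_yQ_y(0))/4$. We prove by induction that
$$\tau<\tau_*,\qquad\max_{j\text{ noisy}}|R_j|\le\frac1{\log n},\qquad\Delta S_y\ge c_0F_y.\tag{16}$$
In case 2, the induction runs as long as $\xi\le\xi_*-\delta$. In case 3, it runs forever.

**Common estimates.** Assume (16) at all earlier steps. Equation (3) gives $\Sigma\asymp\kappa\|r\|_1$. Also $\Sigma\le M|\beta|\le C\kappa\|r\|_1$, so
$$\Sigma\asymp M|\beta|\asymp\kappa\|r\|_1.\tag{17}$$
By (2), $|\Lambda_{it}-L_{y,t}|\le\varepsilon_n\Sigma$ with $\varepsilon_n=C(G/M+1/\kappa)\to0$. Lemma A.2 applies and gives $\Lambda_{it}\ge c\Sigma-o(1)$. In particular, $\tau<\tau_*$.

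Attention vectors within a class agree up to $o(1)$. Indeed, their gaps agree up to $o(1)$ if $\Sigma\le\varepsilon_n^{-1/2}$, and otherwise all of them concentrate on token 1. Thus (F3) applies.

Call a clean example *good* if $R_i\le|\beta|/\log n$. By (17), at most $C(d/M)\log n=n^{1-b+o(1)}$ clean examples are not good. Also $\zeta\|r\|_1\le|\beta|/\log n$. Therefore good clean examples and all noisy examples satisfy
$$\Lambda_{it}=L_{y,t}-\langle\beta,g_{it}\rangle+o(1+\xi).$$
To compare the forces, it remains to compare sums of $e^{\langle\beta,g_{it}\rangle}$ for each $t$.

**Case 2.** Since $\xi\le\sqrt a-\delta$, equation (14) bounds the noisy sum by $(1+o(1))|\mathcal N_y|n^{\xi^2}$.

For clean examples, use (14) with $z=\xi_*$. Removing those that are not good costs at most $n^{1-b+2\xi\xi_*+o(1)}$. This is $o(n^{1+\xi^2})$, because
$$2\xi\xi_*-\xi^2\le\xi_*^2-\delta^2\le b-\delta^2.$$
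The good clean sum is thus at least $(1-o(1))|\mathcal C_y|n^{\xi^2}$. The force ratio is at most $Q_y(0)+o(1)$, which proves the last part of (16).

A single noisy example satisfies
$$|\Delta R_j|\le n^{2\xi\sqrt a-\xi^2-1+o(1)}F\le n^{b-1-c_\delta}F$$
for some $c_\delta>0$. By (17), the sum of $F$ over the steps is at most $n^{1-b+o(1)}$. Hence $|R_j|\le n^{-c_\delta+o(1)}$, which closes the induction.

Since $\tau_*$ is finite, $\xi$ exceeds $\xi_*-\delta$ by step $\tau_*$. At the first such step, use Lemma A.2(b) and the identity
$$M^2|\beta|^2=\Sigma^2+(\lambda_+-\lambda_-)^2.$$
They give $\Sigma\ge(1-o(1))MG(\xi_*-\delta)$. Lemma A.2(d) then yields
$$\log(h\tau_*)\ge\frac{1-\rho}2MG(\xi_*-\delta-o(1)).$$
The bound required on $\rho$ does not depend on $\delta$. Letting $\delta\to0$ proves case 2.

**Case 3.** Fix $z_0>0$ with $a<z_0^2<\min\{b,1\}$. By (E4), for each $z\in[0,z_0]$, at least $n^{1-z^2-o(1)}$ good clean examples satisfy $\langle\beta,g_{it}\rangle\ge zG|\beta|$. The good clean sum is therefore at least
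$$n^{1-z^2+2\xi z-o(1)}\qquad\text{for every }z\in[0,z_0].$$
By (14), the noisy sum is at most
$$n^{a-z_1^2+2\xi z_1+o(1+\xi)},\qquad z_1=\min\{\xi,\sqrt a\}.$$
Take $z=z_1$ if $\xi\le2$, and $z=z_0$ otherwise. In both cases the force ratio is $o(1)$, which proves the last part of (16).

Taking $z=z_0$ for every $\xi$, a single noisy example satisfies
$$|\Delta R_j|\le n^{z_0^2-1-2\xi(z_0-\sqrt a)+o(1+\xi)}F\le n^{z_0^2-1+o(1)}e^{-|\beta|}\,\Delta\|r\|_1.$$
By (17), $|\beta|\ge cM\|r\|_1/d$. The quantity $M\|r\|_1/d$ has increments $o(1)$, so comparison with an integral gives
$$|R_j|\le n^{z_0^2-1+o(1)}\,\frac dM=n^{z_0^2-b+o(1)}.$$
This bound is uniform in time and closes the induction. Hence $\tau_*=\infty$.

If the increasing sequence $\Sigma$ were bounded, all gaps would be bounded, and $\Delta\Sigma$ would be bounded away from zero. Thus $\Sigma\to\infty$, and every $s_{i1}\to1$. ∎

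### C.4 Proof of Corollary 4.4

By (F2), $\tau_{\rm fit}\ge\tau_*$, which gives all the lower bounds.

For $T=2$,
$$\phi_{i2}=|\ell'(\varsigma_if_i)|\,s_{i1}^2(\gamma_{i1}-\gamma_{i2})>0,$$
so the coordinates are always monotone. Before $\tau_{\rm fit}$, each noisy example has $f_j\ge0$ and hence $s_{j1}\ge c\rho$. This gives $\phi_{j2}\ge c\rho^2$ and $\Lambda_{j2}\ge-C_\rho$.

These are the only consequences of $\tau<\tau_*$ used in Lemma B.1 and Section C.2. Both upper bounds therefore hold for $\tau_{\rm fit}$, with constants depending on $\rho$. ∎

## D. Proof of Theorem 4.3

We keep the notation of Appendix B, with $\delta$ small and $\rho$ small in terms of $\delta$. Since $\|v\|=o(1)$, the gaps of a fresh example are $L_{y,t}$ plus centered Gaussians of variance $o(1)$.

### D.1 Plateau and Collapse

**Part 1.** Since $u_y\le C$, at most $Ce^{\lambda^*/2}/h=o(\tau_*)$ steps before $\tau_*$ have $L_y<\lambda^*/2$. At every other step,
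$$1-\bar s_y\le\sum_te^{-L_{y,t}+\|v\|^2}\le e^{-\lambda^*/3}.$$

**Part 2.** We first show that the noisy examples of a class move together. Let $j,j'\in\mathcal N_y$, and suppose $V_j,V_{j'}\le B$. The factor $\phi_{jt}$ is Lipschitz in the gaps and scores. By (1) and (4),
$$\|\Delta r_j-\Delta r_{j'}\|_1\le C_B\big(\|r_j-r_{j'}\|_1+o(1)\big)\Delta u_y.$$
As long as $u_y$ is bounded, the discrete Grönwall inequality gives
$$\|r_j-r_{j'}\|_1=o(1).\tag{18}$$

Since $|\mathcal N_y|\ge cn$ and $\|r\|_1\le Cn$, equation (18) implies $|R_j|\le C$, with $C$ independent of $B$. Taking $B$ larger than this constant shows that every $|R_i|\le C$ up to $\tau_*$.

At $\tau_*$, some example of some class $y$ has a negative gap. By (4), $L_y\le C$, so $\bar s_y\le1-c$. Up to $o(1)$, the gaps of the noisy examples in this class agree and are no larger than those of its clean examples. Hence they all have $s_{j1}\le1/(2T)+o(1)$.

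### D.2 Memorization

For part 3, let $\gamma_y>\gamma_{-y}$. Then $\mathrm{KL}(\bar\eta\|q_y)<\mathrm{KL}(\bar\eta\|q_{-y})$. By (10), class $y$ defines $\tau_1$, and $u_{-y}(\tau_1)\le u_{-y}^*-c$ with $c$ independent of $\delta$.

**Step 1: the other class stays on its plateau.** Consider the steps after $\tau_1$, for as long as
$$\sum_iV_i\le n/\sqrt\rho,\qquad\log(h\tau)\le(1+\delta^{1/5})\lambda^*.\tag{19}$$
By Lemma B.1 and (13), these include all steps up to $\tau_*$.

At $\tau_1$, equation (9) shows that in class $-y$, the ratio of noisy to clean force is at most $1-c$ for every token. Choose a small constant $c_1>0$. Suppose this class keeps $s_{i1}=1-o(1)$ and its clock has gained at most $c_1$. Then its coordinates have moved by at most $Cc_1$, so the ratios remain at most $1-c/2$. It follows that $\Delta S_{-y}\ge cn\Delta u_{-y}$. By (5) and (10),
$$\min\{\lambda_{-y},L_{-y}\}\ge(1-C\delta)\lambda^*+cn\kappa\big(u_{-y}-u_{-y}(\tau_1)\big).\tag{20}$$
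This maintains $s_{i1}=1-o(1)$.

Once the clock has gained $c_1/2$, equation (20) gives $\Delta u_{-y}\le Che^{-(1+c)\lambda^*}$. Under (19), it can then gain only $o(1)$ more. Thus (20) holds throughout (19), and $V_i\le C$ in class $-y$.

The class in part 2 must therefore be $y$. Moreover, $\tau_2<\tau_*$. Indeed, before $\min\{\tau_2,\tau_*\}$, all $R_i$ in class $y$ remain within $C\sqrt\delta$ of their values at $\tau_1$, so $L_y\to\infty$ there. Hence (12) holds at $\tau_*$.

Since $L_y(\tau_*)\le C$, we have $\lambda_y\le C\rho n\kappa<\lambda_{-y}$ at that step. Thus $L_{y,2}(\tau_*)=L_y(\tau_*)\le C$.

**Step 2: the flipped labels are fitted.** Put
$$\Lambda^\circ=\log\frac{\rho\gamma_{-y}}{\gamma_y},\qquad c_2=\frac13\log\frac{q_y}{\bar\eta}>0.$$
Fix $j_0\in\mathcal N_y$. Let $\tau_3$ be the first step after $\tau_*$ with $\Lambda_{j_02}\le\Lambda^\circ-c_2$. We show by induction that, on $[\tau_*,\tau_3]$,
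$$L_{y,2}\le1+\rho^{-1},\qquad u_y\le\rho^{-3},\qquad\max_{i\in I_y}V_i\le\rho^{-1/2}.\tag{21}$$

While (21) holds, $\Delta u_y\ge c_\rho h$. Hence $h(\tau-\tau_*)=O_\rho(1)$, and (19) and (20) remain valid. In particular, $L_{y,t}-L_{y,2}\to\infty$ for $t\ge3$. These tokens receive attention $o(1)$. Their coordinates, like those of class $-y$, move by $o(h)$ per step and by $o(1)$ in total.

Token 2 has the lowest score $\gamma_{it}$, so $\phi_{i2}\ge cs_{i1}^2$. Thus $r_{i2}$ remains monotone, and (12) persists for $t=2$ up to $o(1)$.

Before $\tau_3$, we have $s_{j_01}\ge c\rho$. As in (8),
$$\Delta e^{r_{j_02}/2}\le-c\rho^2\Delta u_y,\qquad\Delta e^{r_{i2}/2}\le C\Delta u_y\quad(i\in\mathcal C_y).$$
It follows that $u_y\le C\rho^{-2}$ and that clean examples have $V_i\le C\log(1/\rho)$.

Also $L_{y,2}\ge\Lambda_{j_02}-o(1)\ge-C_\rho$, so
$$\Sigma=(1+\rho)\lambda_{-y}+L_{y,2}>0.$$
Equations (5) and (18) now give $V_j\le C\log(1/\rho)$ for noisy examples as well. This strictly improves the last two bounds in (21).

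For the first bound, suppose $L_{y,2}\ge1/\rho$. Then every example in class $y$ has $s_{i1}\ge1-\rho$. By (F4) and (12),
$$\sum_{i\in I_y}\Delta r_{i2}\le-c\sqrt\delta\,nh\,e^{-L_{y,2}}.$$
Equation (3) gives
$$\Delta L_{y,2}=\kappa\Big[(1+\rho^2)\sum_{i\in I_y}\Delta r_{i2}+o(nh)\Big]<0.$$
This closes the induction and proves $h(\tau_3-\tau_*)=O_\rho(1)$.

At $\tau_3$, equation (18) gives $\Lambda_{j2}=\Lambda^\circ-c_2+o(1)$ for every $j\in\mathcal N_y$. By (4) and (12),
$$L_{y,2}\ge\Lambda^\circ-c_2+\log(q_y/\bar\eta)-C\delta\ge\Lambda^\circ+c_2.$$
Every clean example of the class has $\Lambda_{i2}\ge L_{y,2}-o(1)$. For an example of class $y$,
$$f_i=s_{i2}\,\rho\gamma_{-y}\big(e^{\Lambda_{i2}-\Lambda^\circ}-1\big)+o(1),\qquad s_{i2}\ge c_\rho.$$
This is negative for every noisy example and positive for every clean one, so all labels in $I_y$ are fitted.

The same expression is positive with probability $1-o(1)$ for a fresh example of class $y$. By (20), fresh examples of class $-y$ are also classified correctly with probability $1-o(1)$. ∎
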